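# Repeated variables and the consistency of the graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed scale joint graphical lasso aligns measurement scales by repeating variables. We ask what the repetition itself does to the selected graph, for standardized Gaussian data and the off-diagonal $\ell_1$ penalty without a fused or group term. Although copies carry no information, they can make an inconsistent graphical lasso consistent. For fixed dimension and vanishing penalty, we determine the graphs on which enough copies give consistent selection for every correlation matrix: each component must be a tree, or a cycle or a clique with trees attached. Without copies, only disjoint unions of cliques qualify. On a forest, the threshold for the number of copies of a variable is the product of the odds of its two strongest edge correlations. With enough copies, forests whose edge correlations are bounded away from $0$ and $\pm1$ are recovered from order $\log p$ observations, whatever their degrees.

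*Keywords:* Expand operator; Graphical lasso; Induced minor; Irrepresentability; Sparsistency

## 1 Introduction

To estimate brain networks at several scales, Pircalabelu *and others* (2016) 'expand' the data by repeating the measurement of a coarse region. They fit a penalized likelihood to the longer vector and then 'reduce' the estimate to its original size. The expansion is there to make dimensions agree, and one might expect it to be harmless. In a nodewise lasso regression, sharing a coefficient among copies of a predictor changes neither the fit nor the penalty (Waldorp *and others*, 2018). We show that the graphical lasso behaves differently.

The graphical lasso (Yuan and Lin, 2007; Friedman *and others*, 2008) can select the wrong graph however large the sample is (Meinshausen, 2008). Ravikumar *and others* (2011) proved consistency under an irrepresentability condition, with order $d^2\log p$ observations for $p$ variables and maximal degree $d$. Their condition already fails for a chain of three standardized variables with both edge correlations above $1/2$. Bogdan *and others* (2025) obtained a condition for a nonconvex estimator that penalizes partial correlations, and verified it for all stars with equal weights. Fattahi and Sojoudi (2019) gave closed form solutions on acyclic graphs, and Carter (2026) discusses the effect of penalizing the diagonal. Other methods avoid irrepresentability, for instance through nonconvex penalties (Lam and Fan, 2009) or by imposing a tree (Chow and Liu, 1968). Our question concerns the unmodified graphical lasso, run on data with repeated columns.

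Our first objective is to find the graphs on which repetition always repairs the estimator, for fixed dimension and vanishing penalty. Proposition 1 gives the complete answer, in terms of two excluded induced minors. The class contains all forests and all cycles, with arbitrary signs and arbitrarily strong correlations. Our second objective is to count, on forests, the copies (Proposition 2) and the observations (Proposition 3) that are needed.

## 2 Notation

Let $X\sim N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is a positive definite $p\times p$ correlation matrix, and let $\Theta=\Sigma^{-1}$. The *graph* $G$ of $\Sigma$ has an edge $ij$ exactly when $i\ne j$ and $\theta_{ij}\neq0$. The other pairs of distinct nodes are *non-edges*. For an edge, $s_{ij}=-\operatorname{sgn}\theta_{ij}$ is the sign of the partial correlation. We denote by $S$ the sample correlation matrix of $n$ independent observations.

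An *induced minor* of $G$ is a graph obtained by deleting nodes and contracting edges. The *diamond* consists of two triangles sharing an edge, and the *butterfly* of two triangles sharing a node.

## 3 Estimation method

**Definition 1.** *For positive integers $v=(v_1,\dots,v_p)$, let $M$ be the $0$–$1$ matrix for which $MX$ lists each $X_i$ exactly $v_i$ times. For $\lambda>0$, let $\hat\Psi$ minimize*

$$\operatorname{trace}(MSM^{\mathsf T}\Psi)-\log\det\Psi+\lambda\sum_{a\ne b}|\psi_{ab}| \tag{1}$$

*over positive definite matrices. The expanded graphical lasso is $\hat\Theta=M^{\mathsf T}\hat\Psi M$, and $\hat G$ is the graph of its non-zero off-diagonal entries.*

The minimizer exists and is unique for every positive semidefinite input with positive diagonal (Ravikumar *and others*, 2011, Lemma 3). Criterion (1) is that of Pircalabelu *and others* (2016) without the fused or group term, and with all pairs allowed and penalized. Their reduce operator takes block averages where we take block sums, which gives the same graph. The ordinary graphical lasso is the case $v=(1,\dots,1)$.

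**Definition 2.** *The vector $v$ is consistent for $\Sigma$ if $P(\hat G=G)\to1$ as $n\to\infty$ for some deterministic sequence $\lambda_n\to0$.*

The first lemma shows that copies act as a negative penalty on the diagonal. Put $\chi(x)=x$ for $x\le1$ and $\chi(x)=1+\log x$ for $x>1$.

**Lemma 1.** *$\hat\Theta$ is the unique minimizer, over positive definite $p\times p$ matrices $\Omega$, of the strictly convex function*

$$\operatorname{trace}(S\Omega)-\log\det\Omega+\lambda\sum_{i\neq j}|\Omega_{ij}|-\sum_i(v_i-1)\chi(\lambda\Omega_{ii}/v_i). \tag{2}$$

*Proof.* By uniqueness, $\hat\Psi$ is invariant under permutations of the copies of each variable. With $V=\operatorname{diag}(v)$, the invariant symmetric matrices are

$$\Psi=MV^{-1}\Omega V^{-1}M^{\mathsf T}+\bigoplus_i c_i\,(I_{v_i}-\mathbf 1\mathbf 1^{\mathsf T}/v_i),\qquad \Omega=M^{\mathsf T}\Psi M .$$

Such a matrix is positive definite exactly when $\Omega$ is and $c_i>0$ for every $i$ with $v_i>1$. The trace in (1) equals $\operatorname{trace}(S\Omega)$, and $\det\Psi=\det\Omega\prod_i(c_i^{v_i-1}/v_i)$. The penalty equals

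$$\lambda\sum_{i\ne j}|\Omega_{ij}|+\lambda\sum_i(v_i-1)|c_i-\Omega_{ii}/v_i|.$$

The function $-\log c+\lambda|c-\Omega_{ii}/v_i|$ is minimized at $c=\max(1/\lambda,\Omega_{ii}/v_i)$, with value $1+\log\lambda-\chi(\lambda\Omega_{ii}/v_i)$. This gives (2), which is strictly convex because $\chi$ is concave. □

The estimator thus solves a problem of size $p$, however many copies are used. The proof also shows that $\hat\Psi$ has an eigenvalue of at least $1/\lambda$ as soon as a variable is repeated. It has no limit as $\lambda\to0$, so the analysis has to be made on $\hat\Theta$.

Write $z_i=1-1/v_i$. By the optimality conditions for (2), a positive definite $\Omega=W^{-1}$ with $\lambda\Omega_{ii}\le v_i$ for all $i$ equals $\hat\Theta$ if and only if, for all $i$ and all $j\ne i$,

$$S_{ii}-W_{ii}=\lambda z_i,\qquad |S_{ij}-W_{ij}|\le\lambda,\qquad S_{ij}-W_{ij}=-\lambda\operatorname{sgn}\Omega_{ij}\ \text{ if }\Omega_{ij}\ne0. \tag{3}$$

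## 4 Irrepresentability after expansion

For $z\in\mathbb R^p$, let $H$ be the symmetric matrix with

$$H_{ii}=z_i,\qquad H_{ij}=s_{ij}\ \text{ on edges},\qquad(\Theta H\Theta)_{ij}=0\ \text{ on non-edges}. \tag{4}$$

It exists and is unique, since $\operatorname{trace}(R\Theta R\Theta)>0$ for every non-zero symmetric $R$ supported on the non-edges. Let $\eta(\Sigma,z)$ be the largest $|H_{ij}|$ over the non-edges, or $0$ if there are none. The next lemma is the usual primal-dual argument (Meinshausen, 2008; Ravikumar *and others*, 2011) with a modified diagonal.

**Lemma 2.** *Fix $\Sigma$ and $v$, and let $z_i=1-1/v_i$ and $\lambda_n\to0$. If $\eta(\Sigma,z)<1$ and $\sqrt n\lambda_n\to\infty$, then $P(\hat G=G)\to1$. If $\eta(\Sigma,z)>1$, then $\limsup P(\hat G=G)\le1/2$.*

*Proof.* By the implicit function theorem, each symmetric $A$ near $\Sigma$ determines a unique $\Pi(A)$ near $\Sigma$ that agrees with $A$ on the diagonal and the edges, and whose inverse vanishes on the non-edges. The map $\Pi$ is smooth, and its derivative $\mathcal L$ at $\Sigma$ satisfies $\mathcal LH=H$. For $W=\Pi(S-\lambda_nH)$ we obtain

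$$S-W=\lambda_nH+\zeta+O(\lambda_n^2)+O_P(n^{-1}),\qquad\zeta=(S-\Sigma)-\mathcal L(S-\Sigma). \tag{5}$$

Under the first set of assumptions $\zeta=o_P(\lambda_n)$. With probability tending to one, $W^{-1}$ then has the sign pattern of $\Theta$ and satisfies (3).

For the second claim, suppose that $H_{ij}>1$ at a non-edge; the case $H_{ij}<-1$ is symmetric. The convex criterion (2) converges locally uniformly in probability to one with unique minimizer $\Theta$, so $\hat\Theta\to\Theta$ in probability. If $\hat G=G$ and $\hat\Theta$ is close to $\Theta$, then (3) forces $\hat\Theta^{-1}=W$, and (5) gives $\zeta_{ij}\le O_P(n^{-1})$. The off-diagonal entries of $\sqrt n(S-\Sigma)$ have a nonsingular centered normal limit, and $\zeta_{ij}$ has coefficient one on $S_{ij}$. Hence $\sqrt n\zeta_{ij}$ has a nondegenerate centered normal limit, and the claim follows. □

To compute $H$ we use the curve

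$$W(x)=(\Theta+x\,\Theta H\Theta)^{-1}=\Sigma-xH+O(x^2). \tag{6}$$

For small $|x|$ its inverse has the sign pattern of $\Theta$. In particular $H_{ij}=0$ for nodes in different components. If a node $k$ separates $i$ from $j$, differentiating $W_{ij}=W_{ik}W_{kj}/W_{kk}$ gives

$$H_{ij}=H_{ik}\sigma_{kj}+\sigma_{ik}H_{kj}-z_k\sigma_{ik}\sigma_{kj}. \tag{7}$$

Changing the signs of variables multiplies $\sigma_{ij}$, $\theta_{ij}$ and $H_{ij}$ by the same sign, and leaves $\eta$ unchanged.

## 5 Theoretical properties

**Proposition 1.** *For a graph $G$ the following are equivalent.*

*(a) For every correlation matrix with graph $G$, some $v$ is consistent.*

*(b) For every correlation matrix $\Sigma$ with graph $G$, there is a number $v_0(\Sigma)$ such that every $v$ with $\min_iv_i\ge v_0(\Sigma)$ is consistent.*

*(c) Neither the diamond nor the butterfly is an induced minor of $G$.*

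*(d) Each component of $G$ is obtained from a cycle or a complete graph, possibly a single node, by repeatedly attaching leaves.*

*In contrast, $v=(1,\dots,1)$ is consistent for every correlation matrix with graph $G$ if and only if each component of $G$ is complete.*

For an edge $e$ of a forest, call $|\sigma_e|/(1-|\sigma_e|)$ its *odds*. Let $v_k^*$ be the product of the two largest odds among the edges at node $k$, with $v_k^*=0$ if $k$ has degree at most one.

**Proposition 2.** *Let $G$ be a forest. Then $v$ is consistent if $v_k>v_k^*$ for all $k$, and is not consistent if $v_k<v_k^*$ for some $k$.*

For a chain of three variables with edge correlations $0.55$, the middle node has $v_k^*\approx1.49$. The graphical lasso is inconsistent, and becomes consistent when the middle column of the data is entered twice.

**Proposition 3.** *Let $G$ be a forest with maximal degree $d\geq1$ and $0<r_0\le|\sigma_e|\le r<1$ on its edges. Let all $v_i$ be equal and at least $2d/(1-r)^2$, and let $0<\lambda\le r_0/2$. For absolute constants $C_1,C_2>0$,*

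$$P(\hat G=G)\ge1-C_1p^2\exp\{-C_2\,n\lambda^2(1-r)^6\}.$$

With $\lambda=r_0/2$, order $r_0^{-2}(1-r)^{-6}\log p$ observations suffice. The degree enters only through the number of copies.

The proof of Proposition 1 rests on two lemmas, proved in Sections 6 and 7. Call $G$ *admissible* if every correlation matrix $\Sigma$ with graph $G$ has $\eta(\Sigma,z)\le1$ for some $z\in[0,1]^p$.

**Lemma 3.** *If $G$ is a cycle, then $\eta(\Sigma,\mathbf 1)<1$ for every correlation matrix $\Sigma$ with graph $G$.*

**Lemma 4.** *Every induced minor of an admissible graph is admissible.*

*Proof of Proposition 1.* Clearly (b) implies (a).

*(a) implies (c).* By Lemma 2, $G$ is admissible. By Lemma 4 it suffices to show that the diamond and the butterfly are not. For the diamond we use the example of Meinshausen (2008),

$$\Theta=\begin{pmatrix}2&-1&-1&0\\-1&2&1&-1\\-1&1&2&-1\\0&-1&-1&2\end{pmatrix},$$

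whose inverse has unit diagonal. Equation (4) gives $H_{14}=(10-z_2-z_3)/4\ge2$.

For the butterfly with center $0$, let the two wings be independent given $X_0$, with

$$\sigma_{01}=\sigma_{03}=-3/5,\qquad\sigma_{02}=\sigma_{04}=-4/5,\qquad\sigma_{12}=\sigma_{34}=4/5.$$

Each triangle has a positive definite correlation matrix with non-zero partial correlations. Since $\sigma_{01}-\sigma_{02}\sigma_{12}>0$, we have $s_{01}=s_{03}=1$. By (7), $H_{13}=-6/5-9z_0/25<-1$.

*(c) implies (d).* This step is elementary graph theory. Let $B$ be a maximal 2-connected subgraph with at least three nodes, and suppose that it is neither complete nor a cycle.

If $B$ is chordal, take a minimal set separating two non-adjacent nodes. It is a clique with at least two nodes, each of which has a neighbor in both separated components. Contracting these components and keeping two nodes of the separator gives a diamond.

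Otherwise $B$ contains a chordless cycle of length at least four and a further node. Contract one component of the rest of $B$ to a node $y$ and delete the others. By 2-connectivity, $y$ has at least two neighbors on the cycle. Contract the cycle to length four, keeping two of them distinct. If $y$ now has at least three neighbors, it forms a diamond with three of them. If it has two, contracting a cycle edge at a non-neighbor of $y$ gives a diamond.

Thus every such $B$ is complete or a cycle. Two of them in one component would contain chordless cycles that share one node or are joined by a single induced path, and these contract to a butterfly. This proves (d).

*(d) implies (b).* As $H$ is continuous in $z$, by Lemma 2 it suffices to show $\eta(\Sigma,\mathbf 1)<1$, one component at a time. This is trivial for complete graphs, and is Lemma 3 for cycles.

Let $i$ be a leaf attached to $k$. Marginalizing over $X_i$ changes no other off-diagonal entry of a concentration matrix with graph $G$. Applying this along (6) shows that $H$, restricted to the other nodes, solves (4) for the marginal model. By induction its entries at non-edges lie in $(-1,1)$. For $j\ne i,k$, equation (7) and $s_{ik}=\operatorname{sgn}\sigma_{ik}$ give

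$$|H_{ij}|=\big|(1-|\sigma_{ik}|)\sigma_{kj}+|\sigma_{ik}|H_{kj}\big|<1 .$$

*The ordinary graphical lasso.* Here $z=0$. If all components are complete, then $\eta=0$. Otherwise $G$ has an induced path $i,k,j$. Give its edges correlation $0.9$, so that (7) yields $H_{ij}=1.8$ in the model on these three nodes. Add the other nodes with diagonal entries $1$ in $\Theta$, give the other edges entries $-\varepsilon$, and standardize. As $\varepsilon\to0$, the nonsingular system (4) converges to one in which the three nodes decouple. Hence $H_{ij}>1$ for small $\varepsilon$, and Lemma 2 applies. □

*Proof of Proposition 2.* After sign changes, all edge correlations are positive. Let $i$ and $j$ be joined by a path with at least two edges. Below, $e$ runs over its edges, $k$ over its interior nodes, and $y_e=1/\sigma_e-1$. Differentiating $W_{ij}=\prod_eW_e/\prod_kW_{kk}$ along (6) gives

$$H_{ij}=\sigma_{ij}\Big(\sum_e\frac1{\sigma_e}-\sum_kz_k\Big)=\frac{1+\sum_ey_e+\sum_k1/v_k}{\prod_e(1+y_e)}>0. \tag{8}$$

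The denominator is at least $1+\sum_ey_e+\sum y_ey_f$, where the last sum is over consecutive edges. If $v_k>v_k^*$, then $1/v_k<y_ey_f$ for the two edges at $k$, so $H_{ij}<1$. If $v_k<v_k^*$, the path formed by the two strongest edges at $k$ has $H_{ij}>1$. Lemma 2 completes the proof. □

*Proof of Proposition 3.* Put $\varepsilon=\lambda(1-r)^3/4$. The event $\max_{ij}|S_{ij}-\sigma_{ij}|\le\varepsilon$ has at least the stated probability. This follows from Bernstein's inequality for sample covariances, since standardizing at most doubles the largest error. We verify (3) on this event, again taking all $\sigma_e>0$. Write $v$ and $z$ for the common values of $v_i$ and $z_i$.

Let $w=1-\lambda z\geq1/2$ and $\rho_e=(S_e-\lambda)/w>0$. Then

$$0<w(\sigma_e-\rho_e)\le\lambda(1-z\sigma_e)+\varepsilon. \tag{9}$$

Let $W$ be $w$ times the correlation matrix with graph $G$ and edge correlations $\rho_e$. Its inverse $\Omega$ is negative on the edges, and

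$$\lambda\Omega_{ii}=\frac\lambda w\Big(1+\sum_{e\ni i}\frac{\rho_e^2}{1-\rho_e^2}\Big)\le\frac d{1-r^2}\le v .$$

The equalities in (3) hold by construction. Between components, $|S_{ij}-W_{ij}|\le\varepsilon<\lambda$.

It remains to consider a path from $i$ to $j$ with $m\ge2$ edges. If $k$ is its second node, (7) reads

$$1-H_{ij}=(1-\sigma_{ik})(1-\sigma_{kj})-\sigma_{ik}\sigma_{kj}/v+\sigma_{ik}(1-H_{kj}).$$

By induction on $m$, $1-H_{ij}\ge(1-r)^2/2$. Since $W_{ij}=w\prod_e\rho_e\le\sigma_{ij}$, we have $S_{ij}-W_{ij}\ge-\varepsilon$. In the other direction, telescoping the products and using (9) and (8),

$$\sigma_{ij}-W_{ij}\le\lambda z\sigma_{ij}+\sum_e\{\lambda(1-z\sigma_e)+\varepsilon\}\frac{\sigma_{ij}}{\sigma_e}\le\lambda H_{ij}+\varepsilon mr^{m-1}.$$

As $mr^{m-1}\le1/(1-r)$, it follows that $S_{ij}-W_{ij}\le\lambda H_{ij}+2\varepsilon/(1-r)\le\lambda$. □

## 6 Cycles

We prove Lemma 3. The nodes are $0,\dots,m-1$ with $m\ge4$, and $z=\mathbf 1$. The idea is to place the nodes on a circle so that correlations depend only on arc length. The bound on $H$ then becomes a superadditivity property of a function of one variable. The correlation functions that appear are those of stationary reciprocal Gaussian processes (Jamison, 1970; Carmichael *and others*, 1982).

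**Step 1: arc lengths.** After sign changes, $s_{j,j+1}=1$ for $j\le m-2$. Put $\omega=s_{m-1,0}$. Extend $\sigma$ and $H$ symmetrically to all integer indices by $\sigma_{i,j+m}=\omega\sigma_{ij}$ and $H_{i,j+m}=\omega H_{ij}$. Then $H_{j,j+1}=1$ for all $j$. Let $w_j=|\theta_{j,j+1}|$, with indices modulo $m$, and

$$(Tf)_j=\theta_{jj}f_j-w_{j-1}f_{j-1}-w_jf_{j+1},\qquad0<j<m .$$

Choose $f_0,\dots,f_m\in\mathbb R^2$ with $Tf=0$ and $\det(f_0,f_1)=1/(2w_0)$. The recurrence gives

$$\det(f_{j-1},f_j)=\frac1{2w_{j-1}},\qquad\det(f_0,f_j)=\frac{\det\Theta_{[1,j-1]}}{2w_0\cdots w_{j-1}}>0\qquad(1\le j\le m), \tag{10}$$

where $\Theta_{[1,j-1]}$ is the principal submatrix on the nodes $1,\dots,j-1$.

For $0\le i,j\le m$ put $K_{ij}=\sigma_{ij}+\operatorname{sgn}(j-i)\det(f_i,f_j)$. Applied in $j$, the operator $T$ sends the first term to $1\{j=i\}$ and the second to $-1\{j=i\}$. The rows of the symmetric matrix $K$ therefore lie in the two-dimensional kernel of $T$. Hence $K_{ij}=f_i^{\mathsf T}Qf_j$ for a symmetric $Q$, and $f_j^{\mathsf T}Qf_j=1$. After a change of basis of determinant one, $f_0=(1,0)^{\mathsf T}$ and $Q=\operatorname{diag}(1,-\kappa)$.

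Let $\operatorname{cs}t=\cosh(\sqrt\kappa\,t)$ and $\operatorname{sn}t=\sinh(\sqrt\kappa\,t)/\sqrt\kappa$, both real analytic in $(\kappa,t)\in\mathbb R^2$. The curve $(\operatorname{cs}t,\operatorname{sn}t)$ traces the component of the conic $f^{\mathsf T}Qf=1$ through $f_0$. For $\kappa\ge0$ there is a second component, and points on opposite components have $Q$-product at most $-1$. Since $K_{j,j+1}>-1$, all $f_j$ lie on the curve.

By (10), the parameter increases from $f_j$ to $f_{j+1}$ by some $t_j>0$, where we take $\sqrt{-\kappa}\,t_j<\pi$ if $\kappa<0$. The addition formulas give

$$\sigma_{ij}=F(t_i+\dots+t_{j-1}),\qquad F=\operatorname{cs}-\operatorname{sn},\qquad0\le i<j\le m. \tag{11}$$

Because $\operatorname{sn}t_j=1/(2w_j)$ and $\operatorname{cs}t_j=\sigma_{j,j+1}+1/(2w_j)$, both $\kappa$ and the $t_j$ depend smoothly on $\Sigma$.

Let $L=\sum_jt_j$, so that $F(L)=\omega$. This excludes $\kappa=1$, for which $F(t)=e^{-t}$. If $\kappa=0$, then $F(t)=1-t$, $\omega=-1$ and $L=2$. In the other cases, with $\mu=\sqrt{|\kappa|}$, we have $F(t)=\phi(\ell-\mu t)/\phi(\ell)$ and $\mu L=2\ell$, according to the following table.

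| Range | $\phi$ | $\ell$ | $\omega$ |
|---|---|---|---|
| $\kappa<0$ | $\sin$ | $\arctan\mu$ | $-1$ |
| $0<\kappa<1$ | $\sinh$ | $\operatorname{artanh}\mu$ | $-1$ |
| $\kappa>1$ | $\cosh$ | $\operatorname{artanh}(1/\mu)$ | $1$ |

The values of $L$ and $\omega$ follow from $F(L)=\pm1$. In the first row we also use $\mu L<\pi$, which holds because the partial sums of the $\mu t_j$ have positive sines, by (10), and increments below $\pi$.

An *arc* $A$ consists of the edges from $i$ to $j$, where $i<j\le i+m$. Write $\sigma_A=\sigma_{ij}$, $H_A=H_{ij}$ and $t_A=\sum_{e\in A}t_e$. Since $F(L-t)=\omega F(t)$, equation (11) gives $\sigma_A=F(t_A)$ for every arc. Complementary arcs $A,A'$ satisfy $H_{A'}=\omega H_A$, and an arc $Z$ with $m$ edges has $H_Z=\omega$.

**Step 2: reduction to superadditivity.** Standardize the curve (6), and denote derivatives at $x=0$ by a dot. As $z=\mathbf 1$, we have $H_A=\sigma_A-\dot\sigma_A$.

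For $\kappa\ne0$, multiply all lengths by $\mu$, so that they sum to $2\ell$. Put $P=\phi(\ell)$, $c=1+\dot\ell\,\phi'(\ell)/P$ and $\tau=\ell-t_A$. Differentiating $\sigma_A=\phi(\tau)/\phi(\ell)$ gives

$$PH_A=c\,\phi(\tau)-\phi'(\tau)(\dot\ell-\dot t_A). \tag{12}$$

Define

$$\gamma(\tau)=\frac{c\,\phi(\tau)-P}{\phi'(\tau)},\qquad g(t)=\gamma(\ell)-\gamma(\ell-t),\qquad D(A)=g(t_A)-\sum_{e\in A}g(t_e).$$

Then $\gamma(\ell)=\dot\ell$, and (12) becomes $P(1-H_A)=\phi'(\tau)\{g(t_A)-\dot t_A\}$. For a single edge $H_e=1$, so $\dot t_e=g(t_e)$ whenever $\phi'(\ell-t_e)\ne0$. Therefore

$$P(1-H_A)=\phi'(\ell-t_A)\,D(A). \tag{13}$$

This holds, with $\phi'(\ell-t_A)>0$, for all arcs if $\phi$ is $\sin$ or $\sinh$, and for arcs with $t_A<\ell$ if $\phi=\cosh$.

A single edge has $D=0$. Adding an edge of length $t'$ to either end of an arc of length $t$ increases $D$ by $\delta(t,t')=g(t+t')-g(t)-g(t')$. With $a=(t+t')/2$, $b=(t-t')/2$ and $u=\ell-a$,

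$$\delta(t,t')=\{\gamma(u+b)+\gamma(u-b)\}-\{\gamma(u+a)+\gamma(u-a)\}. \tag{14}$$

When $\omega=-1$, it suffices to prove $D(A)>0$ for every arc with $2$ to $m-2$ edges. Indeed this gives $H_A<1$, and the complementary arc gives $H_A>-1$. Steps 3 to 5 treat this case.

**Step 3: $\kappa=0$.** Near $\kappa=0$ we have $F(t)=1-t+\kappa(t^2/2-t^3/6)+O(\kappa^2)$. The computation of Step 2 gives $1-H_A=D(A)$, now with $g(t)=t+\dot\kappa(t^2/2-t^3/6)$. Thus

$$\delta(t,t')=\dot\kappa\,tt'\{1-(t+t')/2\}.$$

Since $L=2$ and $D(Z)=2>0$, we must have $\dot\kappa>0$. All increments within a proper arc are then positive.

**Step 4: $\phi=\sin$.** Put $c^*=(1+\sin^2\ell)/2<1$, and mark with a star the functions obtained by replacing $c$ with $c^*$. Then

$$(\gamma^*)'(\tau)=\frac12+\frac12\Big(\frac{\sin\ell-\sin\tau}{\cos\tau}\Big)^2$$

is positive and strictly decreasing on $[-\ell,\ell]$. So $g^*$ is positive and strictly convex on $(0,2\ell]$, and $\delta^*>0$.

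We have $\gamma=\gamma^*+(c-c^*)\tan$. The expression (14) for the function $\tan$ is non-positive, because $|b|<a$, $u\geq0$ and

$$\tan(u+a)+\tan(u-a)=\frac{\sin2u}{\cos^2a-\sin^2u}.$$

If $c\ge c^*$, then $D(Z)\le D^*(Z)<g^*(2\ell)=2c^*\tan\ell$. But (13) gives $D(Z)=2\tan\ell$. Hence $c<c^*$, and $\delta\ge\delta^*>0$.

**Step 5: $\phi=\sinh$.** Increments can now be negative. We show instead that they have the following *single crossing* property: when an arc is grown one edge at a time, all increments that follow a non-positive increment are negative. We have

$$\gamma(u+a)+\gamma(u-a)=\frac{2\cosh u\,(c\sinh u-P\cosh a)}{\sinh^2u+\cosh^2a}.$$

By (14), $\delta$ has the sign of

$$c\sinh u\,(\cosh a+\cosh b)-P(\cosh a\cosh b-\sinh^2u).$$

This is negative when $u=0$, that is, at the step that completes the cycle. For $u>0$ it has the sign of $c/P-\cot\vartheta$, where

$$\vartheta(t,t')=\arctan\frac{\sinh u}{\cosh a}+\arctan\frac{\sinh u}{\cosh b}\in(0,\pi).$$

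Both ratios decrease strictly in $t'$; the second has logarithmic derivative $(\tanh b-\coth u)/2$. Together with $|b|<a$, this gives

$$\vartheta(t,t')>\vartheta(t+t',0)>\vartheta(t+t',t'')$$

for the length $t''$ of the next edge, which proves single crossing.

If a proper arc with at least two edges had $D(A)\le0$, one of its increments would be non-positive. Growing it to $Z$ would then give $D(Z)<0$. This contradicts (13), since $H_Z=-1$.

**Step 6: $\phi=\cosh$, the upper bound.** Here $\omega=1$, so it suffices to consider one arc for each non-edge. For $t+t'<\ell$ we have $|b|<a<u$ and

$$\gamma(u+a)+\gamma(u-a)=\frac{2\sinh u\,(c\cosh u-P\cosh a)}{\cosh^2u-\cosh^2a}.$$

By (14), $\delta$ has the sign of $P(\cosh^2u+\cosh a\cosh b)-c\cosh u\,(\cosh a+\cosh b)$. This is the sign of

$$\coth\vartheta-\frac cP,\qquad\text{where now}\quad\vartheta(t,t')=\operatorname{artanh}\frac{\cosh a}{\cosh u}+\operatorname{artanh}\frac{\cosh b}{\cosh u}. \tag{15}$$

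Both ratios increase strictly in $t'$; the second has logarithmic derivative $(\tanh u-\tanh b)/2$. Hence $\vartheta(t,t')<\vartheta(t+t',0)<\vartheta(t+t',t'')$, and single crossing holds for arcs shorter than $\ell$. If $c\le P$, all increments of such arcs are positive. A direct computation also shows that, for $0<t<\ell$,

$$g(t)>0\iff\frac cP<\frac{\cosh(\ell-t/2)}{\cosh(t/2)}. \tag{16}$$

Let $e_0$ be a longest edge and $A_0$ its complementary arc. There are three cases.

(i) *$t_{e_0}<\ell$.* Summing $\dot t_e=g(t_e)$ gives $\sum_eg(t_e)-2\gamma(\ell)=0$. View the left side as an affine function of $c$. At $c=1$ it is positive, by (16) and $\gamma(\ell)=0$. At $c=P$ we have $\gamma(\tau)=P\tanh(\tau/2)$, so $g$ is strictly convex on $[0,\ell]$ and $g(t_e)<t_e\gamma(\ell)/\ell$. The left side is then negative. Therefore $1<c<P$.

For a non-edge, take its shorter arc $A$. If $t_A<\ell$, then $D(A)>0$ and $H_A<1$. If $t_A=\ell$, then (12) gives $H_A=c/P<1$.

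(ii) *$t_{e_0}=\ell$.* Equation (12) for $e_0$ gives $c=P$. Each non-edge corresponds to a proper subarc $A$ of $A_0$ with at least two edges. It has $t_A<\ell$ and $D(A)>0$, so $H_A<1$.

(iii) *$t_{e_0}>\ell$.* Now $t_{A_0}<\ell$ and $H_{A_0}=H_{e_0}=1$, so $D(A_0)=0$. This forces $c>P$. By single crossing, every proper subarc $A$ of $A_0$ with at least two edges has $D(A)>0$, so $H_A<1$.

**Step 7: $\phi=\cosh$, the lower bound.** In all three cases $c>1$. We claim that $g(t_e)>0$ for each edge $e$ of the arcs used in Step 6. In cases (i) and (ii) this follows from (16), since $c\le P$. In case (iii), let $e'$ be an edge of $A_0$ next to $e$. The two form a proper subarc of $A_0$, because $m\geq4$, so $\delta(t_e,t_{e'})>0$. By (15),

$$\frac cP<\coth\vartheta<\frac{\cosh(\ell-a)}{\cosh a}<\frac{\cosh(\ell-t_e/2)}{\cosh(t_e/2)},$$

and (16) applies again.

It follows that $\dot t_A>0$. Since $\dot\ell=(c-1)\coth\ell$ and $0\le\tau\le\ell$, equation (12) gives

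$$PH_A\ge c\cosh\tau-(c-1)\coth\ell\,\sinh\tau\ge\cosh\tau>0 .$$

This completes the proof of Lemma 3. □

## 7 Induced minors

We prove Lemma 4. Let $G$ be admissible, and let $\Theta_N$ be concentration matrices with graph $G$, with a fixed sign pattern and with variances tending to one. Apply admissibility to their standardized versions, undo the standardization, and pass to a subsequence. This gives symmetric matrices $H_N\to H$ such that

$$(\Theta_NH_N\Theta_N)_{ij}=0\quad\text{on the non-edges of }G. \tag{17}$$

The limit has $z_i:=H_{ii}\in[0,1]$, $H_{ij}=s_{ij}$ on the edges, and $|H_{ij}|\le1$ everywhere.

Below, $\bar\Theta$ is the inverse of an arbitrary correlation matrix on the smaller graph. We must find a solution $\bar H$ of (4) for $\bar\Theta$ with diagonal in $[0,1]$ and entries in $[-1,1]$.

*Deleting a node $k$.* Border $\bar\Theta$ with $\theta_{kk}=1$ and with entries $-1/N$ on the edges at $k$. In the limit, (17) shows that the restriction of $H$ to the other nodes is the required $\bar H$.

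*Contracting an edge $kl$ to a node $o$.* Let $U$ be the set of the other nodes. Call a node of $U$ a *private neighbor* of $k$ if it is adjacent to $k$ and not to $l$, and likewise for $l$. If $k$ or $l$ has no private neighbor, the contraction is isomorphic to a deletion. So assume that both have one.

Let $\Theta_0=(\theta_{ij})$ agree with $\bar\Theta$ on $U\times U$, and put $\theta_{kk}=\theta_{ll}=\bar\theta_{oo}/2$ and $\theta_{kl}=0$. For $j\in U$, divide $\bar\theta_{jo}$ equally among those of the pairs $jk,jl$ that are edges of $G$, and set the remaining entries to zero. Let $M$ be the expansion that repeats $o$ as $k$ and $l$, so that $M^{\mathsf T}\Theta_0M=\bar\Theta$. With $q=e_k-e_l$ the difference of two coordinate vectors, set

$$\Theta_N=\Theta_0+Nqq^{\mathsf T}.$$

The range of $M$ is the orthogonal complement of $q$. Taking a Schur complement shows that $\Theta_N$ is positive definite for large $N$ and that $\Theta_N^{-1}\to M\bar\Theta^{-1}M^{\mathsf T}$. Its graph is $G$, with $s_{kl}=1$, so (17) applies.

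We show that $\nu=Hq$ vanishes. We have $\nu_k=z_k-1$ and $\nu_l=1-z_l$, and $\nu_j=0$ for each common neighbor $j$ of $k$ and $l$. For any other $j\in U$, one of $jk,jl$ is a non-edge. Dividing the corresponding equation (17) by $N$ and passing to the limit gives $(\Theta_0\nu)_j=0$, that is,

$$(\bar\Theta_{UU}\nu_U)_j=\theta_{jk}(1-z_k)-\theta_{jl}(1-z_l). \tag{18}$$

For a private neighbor $j$ of $k$, we have $\nu_j=s_{jk}-H_{jl}$ with $|H_{jl}|\le1$, so $\theta_{jk}\nu_j\le0$. In the same way, $\theta_{jl}\nu_j\ge0$ for a private neighbor of $l$. Multiplying (18) by $\nu_j$ and summing yields $\nu_U^{\mathsf T}\bar\Theta_{UU}\nu_U\le0$, and hence $\nu_U=0$. Equation (18) at a private neighbor of each endpoint then gives $z_k=z_l=1$. Thus $\nu=0$.

Consequently $H=M\bar HM^{\mathsf T}$ for a symmetric $\bar H$, which has the required bounds and the required values on the edges. Since $\Theta_NM=\Theta_0M$,

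$$\bar\Theta\bar H\bar\Theta=M^{\mathsf T}\Theta_0H\Theta_0M=\lim_NM^{\mathsf T}\Theta_NH_N\Theta_NM .$$

At a non-edge of the contracted graph, the last matrix is a sum of entries that vanish by (17). So $\bar H$ solves (4) for $\bar\Theta$. □

## 8 Discussion

The expand operator changes which graphs the graphical lasso can recover. For small $\lambda$, entering a variable $v_i$ times amounts to lowering its sample variance by $\lambda(1-1/v_i)$. In a mixed scale design, the number of subregions of a region can therefore affect edges between other regions.

The limit of many copies, $z=\mathbf 1$, is special. Suppose that all $z_i$ equal an arbitrary real constant $z$, which covers the usual penalized diagonal, $z=-1$. On a path with $m$ edges whose correlations tend to one, the first expression in (8) tends to $1+(m-1)(1-z)$. This stays in $[-1,1]$ for all $m$ only if $z=1$.

Our recovery guarantees remain valid when some true non-edges are forced to zero, as in the between scale blocks, because an unconstrained minimizer with the correct graph satisfies those constraints. We have not treated the fused and group terms, which can break the symmetry between copies. Propositions 1 and 2 concern fixed dimension and vanishing penalties, and Proposition 2 leaves open the boundary case $v_k=v_k^*$. An explicit count of copies and a high-dimensional bound for cycles also remain open.

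## References

Bogdan, M., Chojecki, A., Hejný, I., Kołodziejek, B. and Wallin, J. (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Carmichael, J.-P., Massé, J.-C. and Theodorescu, R. (1982). Processus gaussiens stationnaires réciproques sur un intervalle. *Comptes Rendus de l'Académie des Sciences, Série I* **295**, 291–293.

Carter, J. S. (2026). Parameterising Gaussian graphical models. arXiv:2609.00288.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* **14**(3), 462–467.

Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *Journal of Machine Learning Research* **20**(10), 1–44.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**(3), 432–441.

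Jamison, B. (1970). Reciprocal processes: the stationary Gaussian case. *The Annals of Mathematical Statistics* **41**(5), 1624–1630.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *The Annals of Statistics* **37**(6B), 4254–4278.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters* **78**(7), 880–884.

Pircalabelu, E., Claeskens, G. and Waldorp, L. J. (2016). Mixed scale joint graphical lasso. Research report KBI_1616, KU Leuven.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5**, 935–980.

Waldorp, L., Marsman, M. and Maris, G. (2018). Logistic regression and Ising networks: prediction and estimation when violating lasso assumptions. arXiv:1807.10902.

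Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94**(1), 19–35.
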